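# The Price of Outcome Privacy in Spectrum Auctions: Tight Bounds for Single-Price Revenue

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Secondary spectrum is auctioned repeatedly to the same competitors, and who receives a channel reveals what others have bid. The privacy guarantee of the auction DEAR covers its clearing price but not its allocation. We determine the cost of covering both. There are $c$ channels. Each bidder wants one channel for a connected planar service area of diameter at most $D$; the case $D=0$ is the unit-disk model. Auctions must never cause interference and must be $(\epsilon,\delta)$-jointly differentially private, where $\epsilon\le 1/2$ and $\delta\le\epsilon^4$. For fixed $D$, the largest fraction of the optimal single-price revenue that can be guaranteed, up to an additive loss independent of the number of bidders, is

$$\Theta\Big(\min\Big\{1,\ \epsilon\ln^2\big(1+\min\{c,1/\epsilon\}\big)+\frac{\epsilon c}{\ln(1/\delta)}\Big\}\Big).$$

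Under pure privacy ($\delta=0$) this is $O(\epsilon\ln^2(1/\epsilon))$, however many channels are sold. When $\delta\to0$ and $\epsilon c/\ln(1/\delta)\to\infty$, the fraction converges, for all but countably many $D>0$, to the infimum of the independence ratios of contact graphs of service areas. The limit is exactly $1/4$ for every $D>2$. For unit disks we show that all limit points lie in $[8/31,1/2]$. Our guarantees are attained by prior-free, universally truthful auctions.

**Categories and Subject Descriptors:** C.2.1 [Computer-Communication Networks]: Wireless Communication

**General Terms:** Algorithms, Economics, Theory

**Keywords:** Spectrum Auction, Joint Differential Privacy, Revenue, Contact Graph

## 1. INTRODUCTION

Secondary markets let a license holder lease idle channels to wireless providers. Providers that are far apart can use the same channel, so the seller's revenue depends on both the price and the pattern of reuse. Leases are short and the same providers meet again, which gives each of them reason to study past outcomes for clues about its rivals.

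Zhu, Li, Wu, Shin and Chen [1] proposed differential privacy as a defense. Their auction DEAR is approximately truthful, needs no prior, and earns $1/7$ of the optimal single-price revenue on unit disks, less an additive term. Their privacy theorem concerns the price. A bidder, however, also learns whether she has won. Suppose that $c$ bidders at one site compete for $c$ channels, and that there is only one possible price. If a further bidder at that site abstains, DEAR serves all $c$ of them. If she bids, one of them loses with probability $c/(c+1)$, and the loser knows that she took part.

The question behind DEAR therefore remains: how much revenue can a spectrum auction earn when its whole outcome must be private? We formalize this by joint differential privacy [8], which protects each bidder against the pooled observations of all the others. Throughout, $0<\epsilon\le1/2$ and $0\le\delta\le\epsilon^4$, and we write

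$$\Phi=\min\Big\{1,\ \epsilon\ln^2\big(1+\min\{c,1/\epsilon\}\big)+\frac{\epsilon c}{\ln(1/\delta)}\Big\},$$

where the last term is zero if $\delta=0$. We present SPORE, a **S**pectrum auction with a **P**rivate **O**utcome and order-optimal **RE**venue.

Our contributions are listed below. They concern single-channel bidders with service areas of diameter at most a fixed $D$. Fractions are measured against the optimal single-price revenue, up to an additive loss independent of the number of bidders.

- **The optimal order.** SPORE is universally truthful, protects both bids and locations, and earns a fraction $\Omega(\Phi)$. No jointly private auction that always avoids interference guarantees more than $O(\Phi)$, even if locations are public and truthfulness is dropped (Theorem 6). Both bounds hold in the unit-disk model of [1].
- **The optimal constant with many channels.** Let $\delta\to0$ and $\epsilon c/\ln(1/\delta)\to\infty$. For all but countably many $D>0$, the best fraction tends to a geometric constant $\kappa(D)$. For every $D>2$ the limit is $1/4$. As $D\to0$, $\kappa(D)$ tends to the constant in Erdős's problem on independent sets in penny graphs. At $D=0$ itself we obtain only the bounds $8/31$ and $1/2$ (Theorem 7).
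- **The source of the constant loss.** Suppose the benchmark must keep any fixed guard distance beyond the interference range. Then, for $\delta>0$, a sufficiently large multiple of $\ln(1/\delta)/\epsilon$ channels brings the fraction arbitrarily close to one (Theorem 4).

Section 2 discusses earlier work and Section 3 fixes the model. Section 4 presents SPORE, and Section 5 extends it to many channels. Section 6 proves the matching impossibility results. Section 7 concludes.

## 2. RELATED WORK

Truthful spectrum auctions with revenue guarantees were given by Al-Ayyoub and Gupta [2] with a prior, and by Gopinathan and Li [3] without one. Neither addresses privacy. DEAR [1] combines the cell coloring of [2] with the exponential mechanism of McSherry and Talwar [4]. Chen et al. [5] carried this approach to double auctions, again proving privacy for the prices. Diana et al. [6] pointed out that private prices do not make the allocation private. They designed jointly private call auctions, which have no interference constraints.

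Differential privacy is due to Dwork et al. [7], and its joint version to Kearns et al. [8]. Hsu et al. [9, 10] and Huang and Zhu [11] gave nearly optimal jointly private allocations when the supply is large, together with lower bounds on the supply needed. Yang et al. [12] treat online allocation. In [11, 12], feasibility holds with high probability. These results concern a fixed list of resource constraints. They do not give the best ratio at every supply level, or the cost of spatial reuse.

The closest work on sharing identical items is that of Angel, Kannan and Ratliff [13], who hide demand among a noisy number of dummy requests. Chen et al. [14] showed that the random choice of winners itself adds privacy, and studied other ways to pad. Our padding rule is a version of [13]. To our knowledge, our checkpoint rule and the matching bound of order $\epsilon\ln^2(1+\min\{c,1/\epsilon\})$ are new.

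We also use random sampling to set prices [15] and shifted grids [16]. Erdős asked how many of $n$ points in the plane can always be chosen so that no two realize the minimum distance. Pollack [17] obtained $n/4$ from planarity. The best known constants are $8/31$ from below [18] and $5/16$ from above [19]; see [20] for the current status.

## 3. PRELIMINARIES

### 3.1 Auction Model

A trusted auctioneer sells $c$ identical channels. Bidder $i$ has a *service area* $A_i$, a nonempty compact connected subset of the plane of diameter at most $D$. Two bidders *interfere* if their areas are at distance at most $2$. For $D=0$ this is the unit-disk model of [1].

A public finite set $\mathbb P\subset(0,1]$ lists the possible prices. Bidder $i$ has a value $v_i\in\mathbb P\cup\{0\}$ for one channel and submits a bid $b_i\in\mathbb P\cup\{0\}$, where $0$ means abstaining. Her *report* is $(A_i,b_i)$. The auctioneer can verify areas, so only bids are strategic. Utility is value received minus payment.

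An *auction* gives each bidder at most one channel and charges her a payment. We require, with probability one, that interfering bidders never share a channel, that winners pay at most their bids, and that losers pay nothing. The total payment is $REV$. The benchmark of [1] is

$$OPT=\max_{p\in\mathbb P}\ p\cdot(\text{the largest number of bidders with } b_i\ge p \text{ that can be served together}).$$

We write $[k]=\{1,\dots,k\}$.

### 3.2 Related Solution Concepts

**DEFINITION 1.** An auction is *universally truthful* if bidding $v_i$ is a dominant strategy for every outcome of the auction's coins.

Two distributions are *$(\epsilon,\delta)$-close* if each gives every event at most $e^\epsilon$ times its probability under the other, plus $\delta$. Closeness is preserved when the same randomized map is applied to both.

**DEFINITION 2 (Joint Differential Privacy [8]).** An auction is *$(\epsilon,\delta)$-jointly private* if, whenever two inputs differ only in the report of bidder $i$, the two joint distributions of the channels and payments of all other bidders are $(\epsilon,\delta)$-close.

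**DEFINITION 3.** A fraction $\rho$ is *achievable* if for every $\mathbb P$ there are an $(\epsilon,\delta)$-jointly private auction and a number $B$ such that $E[REV]\ge\rho\,OPT-B$ on all inputs, with any number of bidders. Let $\rho_D(c,\epsilon,\delta)$ be the supremum of the achievable fractions.

We use three standard facts.

**Fact 1 (Exponential Mechanism [4]).** Suppose that one report changes each score $Q(p)$ by at most $\Delta$. Drawing $p\in\mathbb P$ with probability proportional to $\exp(\epsilon Q(p)/(2\Delta))$ is $\epsilon$-differentially private. The expected score is at least $\max_pQ(p)-2\Delta\ln|\mathbb P|/\epsilon$.

**Fact 2.** For each $p\in\mathbb P$, let $Y_p$ be a sum of independent $[0,1]$-valued variables. For $0<\beta\le1$, both $E\max_p\big(Y_p-(1+\beta)EY_p\big)$ and $E\max_p\big((1-\beta)EY_p-Y_p\big)$ are at most $\ln|\mathbb P|/\beta$.

Indeed, each variable $V$ under a maximum satisfies $Ee^{\beta V}\le1$, and Jensen's inequality applies.

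**Fact 3.** If $Y$ is hypergeometric with mean at most $\mu$, and $a\ge\mu>0$, then $\Pr[Y\ge a]\le\exp(-(\sqrt a-\sqrt\mu)^2)$.

This follows from $Es^Y\le e^{\mu(s-1)}$ for $s\ge 1$ [21], taking $s=\sqrt{a/\mu}$ and using $\ln s\ge1-1/s$.

## 4. SPORE

### 4.1 Design Rationale

**(1) Payment Selection.** SPORE learns a price privately from a random sample of the bidders and offers it to the rest. Nobody can influence the price she is offered, so truthfulness is exact.

**(2) Spectrum Allocation.** Bidders who accept the price in a small cell must share $c$ channels without learning how many they are. If $\delta>0$, about $\ln(1/\delta)/\epsilon$ dummy requests hide their number. If $\delta=0$, about $c/\epsilon$ dummies do, but each request is then served with probability only $O(\epsilon)$.

To do better, we put the real requests at the front of a line of slots and bias the winning slots toward the front. Each halving of the line allows the square root of the service rate to grow by order $\sqrt\epsilon$. Logarithmically many halvings produce the squared logarithm in $\Phi$.

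### 4.2 Design Details

Put $\eta=\epsilon/2$ and $\delta'=\delta/3$.

**Step 1: Grouping of Bidders.** Tile the plane with half-open unit squares, called *cells*. A bidder belongs to the cell containing the lexicographically least point of her area. Let $g=\lceil2D\rceil+4$, and color each cell by its two coordinates modulo $g$. Bidders in the same cell interfere. Bidders in different cells of the same color do not.

For a nonnegative vector $x$ indexed by cells, let $F(x)=\sum_t\min\{x_t,c\}$.

**Step 2: Price Selection.** Put each bidder in the sample independently with probability $\beta=1/2$. Let $x(p)$ count the bidders with bid at least $p$ in each cell. Write $x(p)=x'(p)+x''(p)$, where $x'$ counts the sampled bidders. Draw the price $\hat p$ with probability proportional to $\exp(\epsilon\beta\hat Q(p)/2)$, where

$$\hat Q(p)=p\,F(x'(p)/\beta).$$

An unsampled bidder with $b_i\ge\hat p$ is a *request*.

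**Step 3: Channel Allocation.** Choose one of the $g^2$ colors uniformly. In each cell of that color, independently select winners among the requests by a rationing rule. The winners in a cell receive distinct uniformly random channels and pay $\hat p$.

A *rationing rule* specifies, for every number $k$ of requests, a random set $W_k\subseteq[k]$ with $|W_k|\le c$, whose law is invariant under permutations of $[k]$. It has *utilization* $\lambda$ if $E|W_k|\ge\lambda\min\{k,c\}$ for all $k$. SPORE uses whichever of the following two rules has the larger guarantee in Lemma 1.

*Padding rule (for $\delta>0$).* Let $z=\lceil\ln(1/\delta')/\eta\rceil$. Draw $Z\in\{0,\dots,2z\}$ with probability proportional to $e^{-\eta|Z-z|}$. Choose a uniform subset $S\subseteq[k+Z]$ of size $\min\{c,k+Z\}$, and return $W_k=S\cap[k]$.

*Checkpoint rule.* Let $h=2\lceil50/\eta\rceil$, so that $100/\eta\le h\le101/\eta$. If $c<25$, set $J=0$, $L_0=h$ and $m_0=c$. Otherwise let $J$ be the largest integer with $4^J\le\min\{c/25,1/\eta\}$, and for $0\le j\le J$ set

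$$u_j=2^{J-j}\Big\lfloor\frac{c}{25\cdot2^J}\Big\rfloor,\qquad L_j=hu_j,\qquad m_j=(j+5)^2u_j .$$

Here $u_j\ge2^J$. In both cases $c/2\le m_0\le c$ and $m_0/L_0\le\eta/4$. The numbers $L_1>\dots>L_J$ are the checkpoints, and $m_j$ is the target at $L_j$.

> **Algorithm 1: Checkpoint rule for $k$ requests**
>
> 1. Let $N=L_0/2+\max\{k,L_0/2\}$.
> 2. For $S\subseteq[N]$, let $\ell(S)$ be the largest checkpoint $L_j$ with $|S\cap[L_j]|\ne m_j$, or $0$ if there is none.
> 3. Draw an $m_0$-element set $S\subseteq[N]$ with probability proportional to the weight $\exp(-\eta\max\{k,\ell(S)\})$.
> 4. Return $W_k=S\cap[k]$.

The weight depends on $S$ only through its counts at checkpoints larger than $k$. Hence the law of $W_k$ is invariant under permutations.

### 4.3 Analysis

**THEOREM 1.** *SPORE is $(\epsilon,\delta)$-jointly private, even if $\hat p$ is published.*

PROOF. We first show that under either rule, $W_k$ and $W_{k+1}\cap[k]$ are $(\eta,\delta')$-close.

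For the padding rule, compare the slot counts $k+Z$ and $k+1+Z$. Their probabilities differ by a factor of at most $e^\eta$ at common values. Each has one further value, of probability at most $e^{-\eta z}\le\delta'$. The set $S\cap[k]$ is the same randomized function of the slot count in both cases.

For the checkpoint rule, let $M=L_0/2$.

- **Case 1: $k+1\le M$.** Both runs use $N=L_0$. Passing from $k$ to $k+1$ multiplies every weight, and hence their sum, by a factor in $[e^{-\eta},1]$. So every probability changes by a factor in $[e^{-\eta},e^\eta]$.
- **Case 2: $k\ge M$.** No checkpoint exceeds $k$, so $S$ is uniform, on $N=k+M$ and $N+1$ slots respectively. The probabilities that $S\cap[k]$ equals a given set of size $s\le m_0$ have ratio
$$\frac{\binom{M+1}{m_0-s}\big/\binom{N+1}{m_0}}{\binom{M}{m_0-s}\big/\binom{N}{m_0}}=\frac{1-m_0/(N+1)}{1-(m_0-s)/(M+1)}.$$
The numerator and denominator on the right lie in $[1-\eta/2,1]\subseteq[e^{-\eta},1]$.

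Now fix the sample and the color, which do not depend on the reports, and change the report of bidder $i$.

If $i$ is sampled, each $\hat Q(p)$ changes by at most $1/\beta$, because $F$ is nondecreasing and $1$-Lipschitz in each coordinate. Her report affects the others only through $\hat p$, so Fact 1 applies.

If $i$ is not sampled, she does not affect $\hat p$, and we fix it. Compare each of her two reports with abstention. At most one cell gains one request. Given the set of other winners, their channels have the same law whether or not $i$ wins. So each report gives the others a view that is $(\eta,\delta')$-close to their view under abstention. The two views are therefore $(2\eta,(1+e^\eta)\delta')$-close, and $(1+e^\eta)\delta'\le\delta$. □

**THEOREM 2.** *SPORE is universally truthful.*

PROOF. Fix the coins. A sampled bidder has utility zero whatever she bids. Any other bidder cannot affect $\hat p$, and her bid only decides whether she is a request. A request has utility $0$ or $v_i-\hat p$, and a non-request has utility $0$. Bidding $v_i$ makes her a request exactly when $v_i\ge\hat p$. □

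**THEOREM 3.** *There is an absolute constant $a>0$ such that SPORE satisfies*
$$E[REV]\ge\frac{a\,\Phi}{(D+1)^2}\Big(\frac{OPT}{24}-\frac{16\ln|\mathbb P|}{\epsilon}\Big).$$

The proof rests on one lemma about rationing and one about the price.

**LEMMA 1.** *The padding rule has utilization $c/(c+2z)$. The checkpoint rule has utilization $\epsilon\ln^2(1+\min\{c,1/\epsilon\})/2200$.*

PROOF. For padding, $E|W_k|\ge k\min\{1,c/(k+2z)\}\ge\min\{k,c\}\cdot c/(c+2z)$.

For the checkpoint rule with $c<25$, the set $S$ is uniform. Thus $E|W_k|\ge kc/(k+h)\ge\min\{k,c\}\,\epsilon/204$, which suffices since $\ln^2 25<10.5$.

Assume now that $c\ge25$. Let $U$ be the uniform distribution on $m_0$-subsets of $[L_0]$. Let $G_j$ be the event that the targets at $L_1,\dots,L_j$ are all met, with $G_0$ the sure event. Under $U(\cdot\mid G_j)$, the set $S\cap[L_j]$ is a uniform $m_j$-subset. We claim that

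$$U(G_j\mid G_{j-1})\ge e^{-24u_j}\qquad(1\le j\le J).\tag{1}$$

Put $L=L_j$, $\mu=m_{j-1}/2=(j+4)^2u_j$ and $d=m_j-\mu=(2j+9)u_j$. Then $d\le\mu/2$. Also $L\ge2\mu$, because $h\ge100\cdot4^J$. The probability in (1) is $f(\mu+d)$, where $f(s)=\binom Ls\binom L{2\mu-s}/\binom{2L}{2\mu}$. The function $f$ is symmetric about $\mu$, and for $0\le i<\mu$,

$$\frac{f(\mu+i+1)}{f(\mu+i)}=\frac{\mu-i}{\mu+i+1}\cdot\frac{L-\mu-i}{L-\mu+i+1}<1 .$$

Hence $f(\mu)\ge1/(2\mu+1)$. For $i<d$, each of the two factors is at least $\exp(-2(2i+1)/\mu)$. It follows that $f(\mu+d)\ge e^{-4d^2/\mu}/(2\mu+1)$. We have $4d^2/\mu\le20u_j$. Since $u_j\ge j$, we also have $2\mu+1\le2u_j(u_j+4)^2+1\le e^{4u_j}$. This proves (1).

- **Case 1: $k\le L_J/2$.** The weight equals $e^{-\eta L_j}$ on $G_{j-1}\setminus G_j$, and is at least $e^{-\eta L_j/2}$ on $G_j$. By (1) and $\eta L_j\ge100u_j$, the rule satisfies
$$\Pr[G_{j-1}\setminus G_j]\le\frac{\Pr[G_{j-1}\setminus G_j]}{\Pr[G_j]}\le e^{24u_j-\eta L_j/2}\le e^{-26u_j}.$$
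The $u_j$ are distinct positive integers, so $\Pr[G_J]\ge1/2$. The weight is constant on $G_J$. Therefore
$$E|W_k|\ge \frac{km_J}{2L_J}\ge \frac{k\eta(J+5)^2}{202}.$$

- **Case 2: $k>L_J/2$.** Each request wins with probability at least $m_0/N$. This is clear if $k\ge L_0/2$, when $S$ is uniform. Otherwise the weight is a nonnegative combination of the indicators of those $G_j$ with $L_j>k$. So $S$ follows a mixture of the corresponding laws $U(\cdot\mid G_j)$, and each serves a request with probability $m_j/L_j\ge m_0/L_0$. Therefore
$$E|W_k|\ge\frac{m_0k}{k+L_0}\ge\frac{c}{6\cdot2^J}\ge\frac{c\,\eta(J+5)^2}{150},$$
using $2^{-J}\ge\eta2^J$ and $25\cdot2^J\ge(J+5)^2$.

Finally, the maximality of $J$ gives $1+\min\{c,1/\epsilon\}\le101\cdot4^J$. Hence $(J+5)^2\ge\frac12\ln^2(1+\min\{c,1/\epsilon\})$, and the lemma follows. □

We state the second lemma in the generality needed for Section 5.

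**LEMMA 2.** *Let the bidders be divided into classes, and let $F(x)=\max_{y\in\mathcal Y}\sum_t\min\{x_t,y_t\}$. Here $\mathcal Y$ is compact and convex, and $y_t\ge r>0$ for all $y\in\mathcal Y$ and all classes $t$. Run Step 2 with this $F$ and any $0<\beta\le1/2$. With $Q(p)=pF(x(p))$ and $\theta=1-\beta$,*

$$E\big[\hat pF(x''(\hat p))\big]\ge\frac{\theta^2}{1+\beta}\Big(\theta-\frac{\theta^2}{4\beta^2r}\Big)\max_pQ(p)-\frac{4\ln|\mathbb P|}{\epsilon\beta^2}.$$

PROOF. For each $p$, ignore the classes with $x_t(p)=0$, choose $y$ optimal for $x=x(p)$, and put $a_t=\min\{x_t,y_t\}$.

*The sample finds a high score.* The variable $X_t=x'_ta_t/(\beta x_t)$ has mean $a_t$ and variance at most $a_t/\beta$. We use $\max\{w-s,0\}\le w^2/(4s)$ with $w=\theta(X_t-a_t)$ and $s=y_t-\theta a_t\ge\beta r$. This gives

$$E\min\{x'_t/\beta,y_t\}\ge E\min\{\theta X_t,y_t\}\ge\Big(\theta-\frac{\theta^2}{4\beta^2r}\Big)a_t .$$

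Summing over $t$ at the best price and applying Fact 1,

$$E\hat Q(\hat p)\ge\Big(\theta-\frac{\theta^2}{4\beta^2r}\Big)\max_pQ(p)-\frac{2\ln|\mathbb P|}{\epsilon\beta}.\tag{2}$$

*The score is not much too high.* The function $F$ is concave, nondecreasing and $1$-Lipschitz in each coordinate. So it has a supergradient $\xi$ at $x$ with entries in $[0,1]$. Since $F(0)=0$, we have $\langle\xi,x\rangle\le F(x)$. With $Y_p=p\langle\xi,x'\rangle$, it follows that

$$\hat Q(p)-(1+\beta)Q(p)\le\big(Y_p-(1+\beta)EY_p\big)/\beta.$$

By Fact 2,

$$(1+\beta)EQ(\hat p)\ge E\hat Q(\hat p)-\ln|\mathbb P|/\beta^2.\tag{3}$$

*Enough bidders remain.* We have $pF(x'')\ge p\sum_tx''_ta_t/x_t$. The right side is a sum of independent $[0,1]$-valued variables with total mean $\theta Q(p)$. By Fact 2,

$$E[\hat pF(x''(\hat p))]\ge\theta^2EQ(\hat p)-\ln|\mathbb P|/\beta.\tag{4}$$

Combining (2), (3) and (4) proves the lemma. □

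PROOF OF THEOREM 3. Since $z=O(\ln(1/\delta)/\epsilon)$, the better rule in Lemma 1 has utilization $\lambda=\Omega(\Phi)$. Given the sample and $\hat p$, the expected revenue is at least $(\lambda/g^2)\,\hat pF(x''(\hat p))$. Apply Lemma 2 with $\mathcal Y=\{(c,\dots,c)\}$, $r=1$ and $\beta=1/2$. Its leading factor is $1/24$, and $g\le5(D+1)$. □

## 5. EXTENSION TO MANY CHANNELS

With many channels, the fixed coloring can be replaced by a reuse pattern fitted to noisy demand. Fix an accuracy $\alpha\in(0,1/10]$ and a guard distance $\gamma\in(0,1]$, and let $\delta>0$. Define $OPT_\gamma$ like $OPT$, but require bidders on the same channel to be more than $2+\gamma$ apart.

### 5.1 Footprints

Lay a grid of closed squares of side $\gamma/3$. A *footprint* is a nonempty connected union of such squares, of diameter at most $D+1$. A bidder's footprint is the union of the squares that meet her area, so it lies within distance $\gamma/2$ of that area.

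Two footprints *clash* if their distance is at most $2$. Interfering bidders have clashing footprints. Bidders more than $2+\gamma$ apart do not.

Next lay a uniformly shifted grid of square *blocks* of side $2(D+3)/\alpha$. Keep a footprint if its distance from all block boundaries exceeds $1$. Each footprint is kept with probability at least $1-\alpha$, and kept footprints in different blocks do not clash. A block contains at most $T=T(D,\alpha,\gamma)$ kept footprints. Put $r=\alpha c/T$.

A *plan* for a block assigns a share $w_I\ge0$ to every set $I$ of pairwise non-clashing kept footprints in it, subject to

$$\sum_Iw_I\le c,\qquad y_t:=\sum_{I\ni t}w_I\ge r\quad\text{for every kept footprint } t \text{ of the block}.$$

For a vector $x$ indexed by kept footprints, let $F(x)$ be the sum over blocks of the maximum of $\sum_t\min\{x_t,y_t\}$ over plans. Only finitely many blocks contain bidders, so $F$ has the form required by Lemma 2.

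### 5.2 Extended SPORE

**Step 1: Grouping of Bidders.** Group the bidders by footprint, and reject those whose footprint is not kept.

**Step 2: Price Selection.** Proceed as in Section 4.2, with the new $F$ and $\beta=\alpha$.

**Step 3: Channel Allocation.** Let $k_t$ be the number of requests with footprint $t$. In each block containing a request, do the following.

1. For every kept footprint $t$, set $\tilde k_t=k_t+Z_t$, with independent $Z_t$ drawn as in the padding rule.
2. Compute, from $\tilde k$ alone, a plan maximizing $\sum_t\min\{\tilde k_t,y_t\}$. This is a linear program whose dimensions depend only on $T$.
3. Give each $I$ its own $\lfloor w_I\rfloor$ channels. Footprint $t$ may use the channels of all $I\ni t$, which number $c_t\ge y_t-2^T$.
4. For each $t$, place its requests in the first $k_t$ of $\tilde k_t$ slots. Choose a uniform maximum matching between the slots and its $c_t$ channels. Matched requests win and pay $\hat p$.

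Winners on the same channel have non-clashing footprints, so there is no interference.

**THEOREM 4.** *There is $C=C(D,\alpha,\gamma)$ such that, if $\delta>0$ and $c\ge C\ln(1/\delta)/\epsilon$, extended SPORE is $(\epsilon,\delta)$-jointly private, is universally truthful, and satisfies*
$$E[REV]\ge(1-9\alpha)\,OPT_\gamma-\frac{4\ln|\mathbb P|}{\epsilon\alpha^2}.$$

PROOF. Truthfulness follows as in Theorem 2.

For privacy, it suffices by the proof of Theorem 1 to consider adding one request. We may assume that its block is processed in both runs, since processing an empty block changes no outcome. One count grows by one, so the two laws of $\tilde k$ are $(\eta,\delta')$-close. Given a value of $\tilde k$ possible in both runs, the channel lists agree. The other requests then occupy distinct slots of the same uniform matchings, so their outcomes have the same law.

For revenue, choose $C$ so that $r\ge\max\{\alpha^{-3},\,T(2z+2^T)/\alpha\}$. Given $\tilde k$, the expected number of winners with footprint $t$ is at least

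$$\min\{k_t,y_t\}\,\frac{y_t-2^T}{y_t+2z}\ge(1-\alpha)\min\{k_t,y_t\}.$$

Let $F_b$ be the term of $F$ for one block. The chosen plan satisfies

$$\sum_t\min\{k_t,y_t\}\ge F_b(\tilde k)-2zT\ge F_b(k)-\alpha r.$$

If some $k_t\ge r$ in the block, then $F_b(k)\ge r$, so the sum is at least $(1-\alpha)F_b(k)$. Otherwise the sum equals $\sum_tk_t=F_b(k)$. Hence the expected number of winners is at least $(1-\alpha)^2F(k)$. The leading factor in Lemma 2 is at least $1-5\alpha$.

It remains to compare $F$ with $OPT_\gamma$. Take an assignment attaining $OPT_\gamma$ at a price $p$. Within a block, the kept winners on one channel have distinct non-clashing footprints. Add the share $1-\alpha$ to this set for each channel, and add the share $r$ to every singleton. The result is a plan. It shows that $F(x(p))$ is at least $1-\alpha$ times the number of kept winners. Averaging over the shift gives $E[pF(x(p))]\ge(1-\alpha)^2OPT_\gamma$.

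The product of all the factors is at least $1-9\alpha$. □

### 5.3 Contact Graphs

A *$D$-packing* is a finite nonempty family of nonempty compact connected planar sets, of diameter at most $D$ and with pairwise distances at least $2$. Its *contact graph* joins the pairs at distance exactly $2$. Write $\operatorname{ind}(H)$ for the independence number of $H$, and define

$$\kappa(D)=\inf\Big\{\frac{\operatorname{ind}(H)}{|V(H)|}:\ H\text{ is the contact graph of a $D$-packing}\Big\}.$$

The function $\kappa$ is nonincreasing. Contact graphs of $0$-packings are the penny graphs, so $8/31\le\kappa(0)\le5/16$ [18, 19].

**THEOREM 5.** *For every $D\ge0$ and $\alpha\in(0,1/10]$ there are $\gamma$ and $C$ such that, if $\delta>0$ and $c\ge C\ln(1/\delta)/\epsilon$, extended SPORE satisfies*
$$E[REV]\ge(1-10\alpha)\,\kappa(D)\,OPT-\frac{4\ln|\mathbb P|}{\epsilon\alpha^2}.$$
*Moreover $\kappa(D)\ge1/4$, with equality for $D\ge2$.*

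We need two geometric lemmas. The first extends Pollack's argument [17].

**LEMMA 3.** *$\kappa(D)\ge1/4$ for all $D$, and $\kappa(D)=1/4$ for $D\ge2$.*

PROOF. The open $1$-neighborhoods of the sets in a packing are connected and pairwise disjoint. For each edge of the contact graph, draw a shortest segment between its two sets. Apart from its midpoint, which lies in no neighborhood, this segment lies in the neighborhoods of those two sets. Different edges have different midpoints, since a closed unit disk cannot contain three points with pairwise distances at least $2$.

Inside each neighborhood, join the ends of its segments by polygonal paths. This gives a plane graph that has the contact graph as a minor. Contact graphs are therefore planar, and the Four Color Theorem [22] gives $\kappa(D)\ge1/4$.

Conversely, take three evenly spaced $60^\circ$ arcs on a circle of radius $2$, together with its center. They form a $2$-packing whose contact graph is $K_4$. □

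**LEMMA 4.** *For all $D\ge0$ and $\alpha\in(0,1)$ there is $\gamma\in(0,1]$ with the following property. Every $(D+\gamma)$-packing has a subfamily, containing at least a fraction $(1-\alpha)\kappa(D)$ of its sets, whose pairwise distances exceed $2+\gamma$. In particular, $\kappa$ is right-continuous.*

PROOF. Take a shifted grid of side $2(D+5)/\alpha$, and keep the sets at distance more than $2$ from its lines. Some shift keeps at least a fraction $1-\alpha$ of them. Kept sets in different squares are more than $4$ apart. So it suffices to obtain the fraction $\kappa(D)$ for packings inside one fixed closed square. Such packings have bounded size.

Suppose that this fails for packings with parameters $\gamma_s\to0$. Pass to a subsequence in which the size is constant and every member converges in the Hausdorff metric. The limits are compact and connected, and they form a $D$-packing. Its contact graph has an independent set containing at least a fraction $\kappa(D)$ of the vertices.

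The pairwise distances within this independent set strictly exceed $2$. For large $s$, the corresponding distances in the $s$th packing therefore exceed $2+\gamma_s$, a contradiction. Right-continuity follows from $\kappa(D)\ge\kappa(D+\gamma)\ge(1-\alpha)\kappa(D)$. □

PROOF OF THEOREM 5. The winners on each channel of an optimal assignment form a $D$-packing. By Lemma 4, $OPT_\gamma\ge(1-\alpha)\kappa(D)\,OPT$. Apply Theorem 4 and Lemma 3. □

The constant $C$ is very large, and Lemma 4 does not give $\gamma$ explicitly. Theorem 5 identifies a limit and is not a recommendation for practical channel counts.

## 6. OPTIMALITY

We now evaluate SPORE against all jointly private auctions. The hard instances have fixed public areas and $\mathbb P=\{1\}$. No incentive property is assumed.

### 6.1 Methodology

Fix a finite list of areas. An *allocation rule* maps the set $X$ of bidders who bid $1$ to a random interference-free assignment. Let $W(X)$ be the set of winners in $X$. The following lemma removes the additive term of Definition 3.

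**LEMMA 5.** *Suppose that $\rho$ is achievable. For every list of areas, every distribution of $X$ and every $\tau>0$, some allocation rule is $(\epsilon,\delta)$-jointly private in the bids and satisfies $E|W(X)|\ge\rho\,E[OPT]-\tau$.*

PROOF. Place $s\ge B/\tau$ copies of the list far apart, and draw their bids independently. With $\mathbb P=\{1\}$, the optimum is additive over the copies, and the revenue is at most the number of winners who bid $1$. So some copy has at least $\rho\,E[OPT]-B/s$ such winners in expectation.

The rule places its input in that copy, simulates the other copies, and runs the auction. It is a mixture of jointly private rules with weights independent of the input, so it is jointly private. □

### 6.2 The Optimal Order

**THEOREM 6.** *There are absolute constants $a_0,C_0>0$ such that, for all $D\ge0$, $c\ge1$, $0<\epsilon\le1/2$ and $0\le\delta\le\epsilon^4$,*
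$$\frac{a_0\,\Phi}{(D+1)^2}\le\rho_D(c,\epsilon,\delta)\le C_0\,\Phi .$$

PROOF. The first inequality follows from Theorem 3. For the second, let

$$K=\min\Big\{\frac c\epsilon,\ \frac{\ln(1/\delta)}{2\epsilon}\Big\},\qquad k_j=2^j\max\{c,\lceil1/\epsilon\rceil\}.$$

Let $J$ be the largest $j\ge0$ with $k_j\le K$, or $0$ if there is none. Then $k_J>K/2$ and $2^J\le\min\{c,1/\epsilon\}$.

Put $k_J$ bidders at one point, so that at most $c$ can win, and consider any jointly private allocation rule. Order the bidders uniformly at random. Let $X_k$ be the first $k$ of them, and let $R_k=|W(X_k)|/k$ be their service rate. We bound $ER_{k_0}$ by descending from $k_J$ to $k_0$.

We use group privacy in the following form. Let $X\subseteq X'$ with $|X'\setminus X|=s$, and let $\mathcal E$ be a family of subsets of $X$. Adding the $s$ bidders one at a time gives

$$\Pr[W(X)\in\mathcal E]\le e^{\epsilon s}\big(\Pr[W(X')\cap X\in\mathcal E]+\delta/\epsilon\big).\tag{5}$$

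For $\theta\ge2$, set

$$y_j=\sqrt{c/k_J}+(J-j)\,\theta\sqrt\epsilon,\qquad \pi_j=\Pr[R_{k_j}>y_j^2].$$

Feasibility gives $\pi_J=0$. Given $X_{k_{j+1}}$ and its winners, the number of those winners in $X_{k_j}$ is hypergeometric with mean $k_jR_{k_{j+1}}$. By Fact 3 and (5),

$$\pi_j\le e^{\epsilon k_j}\big(\pi_{j+1}+e^{-\theta^2\epsilon k_j}+\delta/\epsilon\big).$$

We unroll this recursion, using $k_0+\dots+k_j\le2k_j$:

$$\pi_0\le\sum_{j<J}e^{-(\theta^2-2)\epsilon k_j}+\frac\delta\epsilon\sum_{j<J}e^{\epsilon k_{j+1}}.$$

Since $\epsilon k_j\ge2^j$, the first sum is at most $2e^{-\theta^2/2}$. If $J\ge1$ and $\delta>0$, then $e^{\epsilon k_J}\le\delta^{-1/2}$, so the second term is at most $2\sqrt\delta/\epsilon\le2\epsilon$. Otherwise that term is zero. Thus, for all $\theta\ge2$,

$$\Pr\big[R_{k_0}>2c/k_J+2J^2\epsilon\,\theta^2\big]\le2e^{-\theta^2/2}+2\epsilon .$$

Integrating this tail over $[0,1]$ and using $k_J>K/2$, we get

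$$ER_{k_0}\le\frac{2c}{k_J}+10J^2\epsilon+2\epsilon\le6\epsilon+10J^2\epsilon+\frac{8\epsilon c}{\ln(1/\delta)}.$$

Since also $R_{k_0}\le1$, this gives $ER_{k_0}=O(\Phi)$.

- **Case 1: $k_0=c$.** The input $X_c$ has $OPT=c$, and the rule serves $O(\Phi)\,c$ bidders in expectation.
- **Case 2: $k_0=\lceil1/\epsilon\rceil$.** The input $X_1$ has $OPT=1$. The first bidder wins on input $X_{k_0}$ with probability $ER_{k_0}$. By (5), $ER_1\le e\,(ER_{k_0}+\delta/\epsilon)=O(\Phi)$.

In both cases Lemma 5 completes the proof. □

This argument uses no geometry. With Lemma 1 and the proof of Theorem 1, it shows that $\Theta(\Phi)$ is also the best utilization of a jointly private allocator of $c$ identical items that accepts any number of requests and never exceeds its capacity.

### 6.3 The Optimal Constant

For $D>0$, write $\kappa(D^-)=\inf_{D'<D}\kappa(D')$.

**THEOREM 7.** *Fix $D$. Consider any sequence of parameters with $0<\epsilon\le1/2$, $0<\delta\le\epsilon^4$, $\delta\to0$ and $\epsilon c/\ln(1/\delta)\to\infty$. If $D>0$, then*
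$$\kappa(D)\le\liminf\rho_D(c,\epsilon,\delta)\le\limsup\rho_D(c,\epsilon,\delta)\le\kappa(D^-).$$
*Hence $\rho_D\to\kappa(D)$ for all but countably many $D>0$, and $\rho_D\to1/4$ for every $D>2$. For $D=0$, all limit points lie in $[\kappa(0),1/2]\subseteq[8/31,1/2]$.*

The idea is to replace every contact by many pairs of bidders, each of whom can share a channel across that contact only with her own partner. To exploit such a pair, an auction must favor a bidder because her partner has bid. Privacy forbids this.

**LEMMA 6.** *Let $H=(V,E)$ be the contact graph of a $D'$-packing with $D'<D$, or let $H$ be a single edge and $D\ge0$. For every $M$ there are service areas $A_{v,m}$, for $v\in V$ and $m\in[M]$, of diameter at most $D$, such that:*

*(a) $A_{v,m}$ and $A_{v,m'}$ interfere for all $v,m,m'$;*

*(b) $A_{u,m}$ and $A_{v,m'}$ interfere if $uv\in E$ and $m\ne m'$;*

*(c) $A_{u,m}$ and $A_{v,m}$ do not interfere if $u\ne v$.*

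PROOF. Choose $s>0$ with $(1+s)D'+4s\le D$, and dilate the packing by $1+s$. Call the resulting sets *bodies*.

For each edge, fix two points of its bodies at distance $2+2s$. Use complex coordinates, specific to this edge, in which these points are $\pm(1+s)$. Given an angle $\varphi$ and a number $\zeta\ge0$, attach to the two bodies the segments

$$\text{from }1+s\text{ to }(1+\zeta)e^{i\varphi},\qquad\text{and from }-(1+s)\text{ to }-(1+\zeta)e^{i\varphi}.$$

We call them the *antennas* of the edge.

First take $\varphi=\zeta=0$, so that all antennas have length $s$. Consider pieces belonging to different vertices. Two bodies are at distance at least $2+2s$. A body and an antenna are at distance at least $2+s$. Two antennas are at distance at least $2$. Equality forces their bases to be exactly $2+2s$ apart, with each antenna pointing at the other's base, so that they belong to the same edge.

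Thus all these distances strictly exceed $2$, except those between the two antennas of one edge. By continuity there are $\varphi_0,\zeta_0\in(0,1/10)$ such that this remains true whenever $0\le\varphi\le\varphi_0$ and $0\le\zeta\le\zeta_0$. We take them small enough that, in addition, antennas have length at most $2s$ and $(1+s)\cos\varphi_0\ge1+\zeta_0$.

Choose distinct angles $\varphi_1,\dots,\varphi_M\in[0,\varphi_0]$. Then choose $\zeta\in(0,\zeta_0]$ so small that

$$2(1+\zeta)\cos\frac{\varphi_m-\varphi_{m'}}2<2\qquad\text{for all }m\ne m'.\tag{6}$$

Let $A_{v,m}$ be the body of $v$ together with all its antennas at angle $\varphi_m$. This set is compact and connected, and has diameter at most $D$.

Property (a) holds because the areas share a body. Property (b) holds because the left side of (6) is the distance between two antenna tips. For (c), only the two antennas of one edge remain to be checked. In the direction $e^{i\varphi_m}$, one projects into $[1+\zeta,\infty)$ and the other into $(-\infty,-1-\zeta]$. Their distance therefore exceeds $2$.

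For a single edge, use only the points $\pm(1+\zeta)e^{i\varphi_m}$, with small distinct angles and a small $\zeta>0$ satisfying (6). □

**LEMMA 7.** *Let $H$ be as in Lemma 6, with $\nu$ vertices, and let $q\in(0,1)$. If $\delta\le q^{\nu+1}$, then for every $c$,*
$$\rho_D(c,\epsilon,\delta)\le\frac{\operatorname{ind}(H)+4q|E|}{(1-q)\,\nu}.$$

PROOF. Apply Lemma 6 with $M=c\lceil q^{-\nu-1}\rceil$. Let each bidder $(v,m)$ bid $1$ independently with probability $q$. Call the bidders with a common index $m$ a *layer*.

Divide the layers into $c$ equal groups. With probability at least $1-e^{-1/q}\ge1-q$, a given group has a layer in which everyone bids $1$. By (c), one channel serves that whole layer. Hence $E[OPT]\ge(1-q)\,c\nu$.

Now take any jointly private allocation rule, and write $W=W(X)$. By (a), a channel has at most one winner for each vertex of $H$. Deleting one endpoint of every edge spanned by these vertices leaves an independent set. By (b), the two winners on such an edge belong to the same layer. Orient the edges arbitrarily and sum over the channels:

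$$|W|\le c\operatorname{ind}(H)+\sum_{uv\in E}\sum_{m}\mathbf 1\big[(u,m)\in W\text{ and }(v,m)\text{ bids }1\big].$$

The bids are independent, so privacy for bidder $(v,m)$ gives

$$\Pr\big[(u,m)\in W\ \big|\ (v,m)\text{ bids }1\big]\le e^\epsilon\Pr[(u,m)\in W]+\delta .$$

By (a), $\sum_m\Pr[(u,m)\in W]\le c$. Since $e^\epsilon\le2$ and $\delta M\le2c$, each edge contributes at most $q(2c+\delta M)\le4qc$ in expectation. Lemma 5 completes the proof. □

PROOF OF THEOREM 7. Theorem 5, applied with arbitrarily small $\alpha$, gives $\liminf\rho_D\ge\kappa(D)$.

For fixed $H$ and $q$, Lemma 7 applies to all sufficiently late terms of the sequence. Letting $q\to0$ gives $\limsup\rho_D\le\operatorname{ind}(H)/\nu$. For $D>0$, the infimum over contact graphs of $D'$-packings with $D'<D$ is $\kappa(D^-)$. For $D=0$, the single edge gives $1/2$.

A monotone function has at most countably many discontinuities, so $\kappa(D^-)=\kappa(D)$ outside a countable set. For $D>2$, both values equal $1/4$ by Lemma 3. □

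## 7. CONCLUSION

We have determined, up to a factor depending only on the size of the service areas, the fraction of the optimal single-price revenue that an interference-free auction can guarantee when allocations as well as payments are private. The result holds for single-channel bidders, every number of channels, $\epsilon\le1/2$ and $\delta\le\epsilon^4$. Under pure privacy, extra channels gain at most a factor of order $\ln^2(1/\epsilon)$. Under approximate privacy, with many channels and vanishing $\delta$, the best fraction is a geometric constant, equal to $1/4$ for $D>2$.

The limiting constant for exact unit disks remains open within $[8/31,1/2]$. It would also be useful to approach these limits with moderate channel counts, and to treat the multi-channel bidders with budgets considered in [1].
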